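# A Short Proof of Convergence for Distributed Stochastic Optimization under Imperfect Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kannan, Nedić and Shanbhag studied a network of agents that minimizes a sum of convex expectations over an intersection of private convex sets while learning a parameter of the objective. Their main theorem says that, almost surely, all agents learn the parameter and converge to one common minimizer. We give a short proof. A single geometric identity handles disagreement and infeasibility together. The learning error and the gradient noise are collected in a convergent series, after which the argument is the deterministic one for the subgradient method. Beyond elementary convexity, we quote only Doob's convergence theorem. We also show by an example that one hypothesis must be read as the original proof uses it, rather than as it is printed.

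## I. Introduction

Agents that cooperate on an optimization problem often have to estimate its parameters as they go. Kannan, Nedić and Shanbhag [1] proposed that each agent repeat three operations: averaging with its neighbors, a projected stochastic gradient step on its own objective, and a stochastic gradient step on a learning problem. They proved almost sure convergence for merely convex objectives, distinct constraint sets and time-varying graphs. Our aim is a simpler proof of that theorem.

The method without learning is due to Nedić, Ozdaglar and Parrilo [2], who treated distinct constraint sets on a complete graph. More general networks were handled in [3] and [4]. The analysis in [4] allows weaker connectivity than [1], and uses products of weight matrices and separate estimates for feasibility and disagreement. None of these works has an unknown parameter. Jiang and Shanbhag [5] analyzed centralized optimization with simultaneous learning through a Lyapunov function that couples the two errors. Yang and Lei [6] obtained rates for a related scheme with a distributed learning problem.

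The only earlier proof of the theorem that we know is the one in [1]. It also uses a coupled Lyapunov function. It passes through six lemmas, an error bound imported from [2], and two almost-supermartingale theorems. We simplify it in three ways.

1. **One identity for the network and the constraints.** The amount by which averaging lowers the sum of squared distances determines a ball that has a feasible center and contains every agent. We therefore never track the network average or its projection, and never match the accumulation points of several sequences.
2. **No coupling.** The learning error is summable against the optimization stepsizes. This removes the joint Lyapunov function and the two auxiliary exponents used to balance its terms.
3. **A deterministic core.** The errors form a convergent series for all comparison points at once. We can then compare the iterates with their own random accumulation point. A supermartingale argument applied to one minimizer at a time needs a further separability step here (see [13]), which [1] leaves implicit.

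The ingredients are classical, and our contribution is the way they are combined. Contracting toward an interior point goes back to Gubin, Polyak and Raik [7] and appears in [2, Lemma 2]. Nedić and Liu [8] combine it with a quadratic Lyapunov function for constrained consensus. Using the decrease from averaging to absorb disagreement is an idea of [1]. The auxiliary point in Lemma 1 follows [9] (see [4, Lemma 4]), and summability of a weighted gradient bias is the condition used in [10]. Arguing along a sample path once the noise series converges is standard in stochastic approximation [11]. The supermartingale in Proposition 1 is the device of Robbins and Siegmund [12], and our last step is the usual quasi-Fejér argument.

Sections II and III give the problem, the algorithm and the hypotheses. Section IV proves three one-step relations, Section V derives the theorem from them, and Section VI concludes.

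## II. Problem Formulation and Motivation

Let $\mathcal N=\{1,\dots,m\}$ be the set of agents. Agent $i$ holds a set $X_i\subset\mathbb R^n$ and an objective $f_i(x,\theta)=\mathbb E[\varphi_i(x,\theta,\xi)]$. All agents share a learning objective $h(\theta)=\mathbb E[g(\theta,\chi)]$ on a set $\Theta\subseteq\mathbb R^p$. With $X=\bigcap_i X_i$ and $f=\sum_i f_i$, the task is to find

$$
\theta^*=\operatorname*{argmin}_{\theta\in\Theta}h(\theta)
\qquad\text{and}\qquad
x^*\in X^*:=\operatorname*{argmin}_{x\in X}f(x,\theta^*). \tag{1}
$$

We write $f^*$ for the optimal value of the second problem. Finitely many samples do not in general determine $\theta^*$, so the two problems are solved together.

## III. Assumptions and Algorithm

From random initial points $x_i^0\in X_i$ and $\theta_i^0\in\Theta$, agent $i$ computes

$$
v_i^k=\sum_{j=1}^m a_{ij}^k x_j^k, \tag{2}
$$

$$
x_i^{k+1}=\Pi_{X_i}\!\left(v_i^k-\alpha_k\big(\nabla_x f_i(v_i^k,\theta_i^k)+w_i^k\big)\right), \tag{3}
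$$

$$
\theta_i^{k+1}=\Pi_{\Theta}\!\left(\theta_i^k-\gamma_k\big(\nabla h(\theta_i^k)+\beta_i^k\big)\right). \tag{4}
$$

Here $\Pi$ is the Euclidean projection, $\alpha_k,\gamma_k>0$ are deterministic stepsizes, and $w_i^k,\beta_i^k$ are the errors of the sampled gradients. Let $\mathcal F_k$ be the $\sigma$-algebra generated by the initial points and the samples drawn before iteration $k$. The assumptions are numbered as in [1].

**Assumption 1 (Graphs and weights).** Each matrix $(a_{ij}^k)$ is doubly stochastic. There are $\eta>0$ and connected undirected graphs $\mathcal G^k$ on $\mathcal N$ such that $a_{ij}^k\ge\eta$ whenever $i=j$ or $\{i,j\}$ is an edge of $\mathcal G^k$.

**Assumption 2 (Moments).** Given $\mathcal F_k$, the errors $w_i^k$ and $\beta_i^k$ have mean zero and second moments at most $\nu^2$ and $\nu_\theta^2$, respectively. Also, $\mathbb E\|\theta_i^0\|^2<\infty$.

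**Assumption 3 (Feasibility sets).** Each $X_i$ is convex and compact, $X$ is nonempty, and $\Theta$ is convex and closed.

Let $D$ be the diameter of $X$, and let $\bar X=\operatorname{conv}\bigcup_i X_i$. The compact set $\bar X$ contains every $v_i^k$.

**Assumption 4 (Agent objectives).** For all $i$ and $\theta\in\Theta$, the function $f_i(\cdot,\theta)$ is convex and differentiable on $\mathbb R^n$. There are constants $L_\theta,S,\rho>0$ such that

- (a) $\|\nabla_x f_i(x,\theta)-\nabla_x f_i(x,\theta^*)\|\le L_\theta\|\theta-\theta^*\|$ for $x\in X$;
- (b) $\|\nabla_x f_i(x,\theta)\|\le S$ for $x\in\bar X$ and $\|\theta-\theta^*\|\le\rho$.

**Assumption 5 (Learning objective).** On $\Theta$, the function $h$ is $\kappa$-strongly convex with $\kappa>0$, and $\nabla h$ is $R_\theta$-Lipschitz.

Under these assumptions, $\theta^*$ exists and is unique, and $X^*$ is nonempty.

**Relation to the hypotheses of [1]:** In [1], Lipschitz continuity of $\nabla_x f_i(x,\cdot)$ is stated for $x\in X_i$. The proof of [1, Lemma 2] applies it at $v_i^k$, which lies in $\bar X$ but need not lie in $X_i$. Read on $\bar X$, the condition implies (a). It also implies (b), with $\rho=1$ and

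$$
S=L_\theta+\max_i\max_{x\in\bar X}\|\nabla_x f_i(x,\theta^*)\|.
$$

Thus Assumption 4 is weaker than the hypothesis used in [1]. It also follows from the printed hypothesis whenever the gradients are jointly continuous in $(x,\theta)$. With no control of the gradients outside $X_i$ the theorem is false, as an example in Section V shows.

## IV. Basic Properties of the Algorithm

### A. Iterate Relations

Write $u_i^k=\|\theta_i^k-\theta^*\|$ for the learning error. The first relation holds on every sample path.

**Lemma 1.** *Let Assumptions 3–5 hold, and suppose that $u_i^k\le\rho$. Then, for all $x,z\in X$,*

$$
\|x_i^{k+1}-x\|^2\le\|v_i^k-x\|^2-2\alpha_k\big(f_i(z,\theta^*)-f_i(x,\theta^*)\big)+2\alpha_kS\|v_i^k-z\|+e_i^k(x),
$$

*where*

$$
e_i^k(x)=2\alpha_k^2\big(S^2+\|w_i^k\|^2\big)+2L_\theta D\,\alpha_k u_i^k-2\alpha_k(w_i^k)^T(v_i^k-x). \tag{5}
$$

*Proof.* Drop the indices on $v,w,\theta,u,\alpha$, and let $d=\nabla_x f_i(v,\theta)$. Since $x\in X_i$, the projection is nonexpansive, and $\|d\|\le S$, we have

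$$
\|x_i^{k+1}-x\|^2\le\|v-x\|^2-2\alpha(d+w)^T(v-x)+2\alpha^2(S^2+\|w\|^2).
$$

It remains to insert the bound

$$
\begin{aligned}
d^T(v-x)&\ge f_i(v,\theta)-f_i(x,\theta)\\
&\ge f_i(z,\theta)-f_i(x,\theta)-S\|v-z\|\\
&\ge f_i(z,\theta^*)-f_i(x,\theta^*)-L_\theta Du-S\|v-z\|.
\end{aligned}
$$

The first two lines use the gradient inequality at $v$ and at $z$. The third holds because $f_i(\cdot,\theta)-f_i(\cdot,\theta^*)$ is $L_\theta u$-Lipschitz on the convex set $X$, by Assumption 4(a). ∎

The second relation is the standard estimate for a strongly convex problem, as in [1] and [5].

**Lemma 2.** *Let $\Theta$ be closed and convex, and let Assumptions 2 and 5 hold. Then every $u_i^k$ is square integrable and, whenever $\gamma_k\le\kappa/R_\theta^2$,*

$$
\mathbb E\big[(u_i^{k+1})^2\mid\mathcal F_k\big]\le(1-\kappa\gamma_k)(u_i^k)^2+\nu_\theta^2\gamma_k^2 .
$$

*Proof.* Optimality gives $\theta^*=\Pi_\Theta(\theta^*-\gamma_k\nabla h(\theta^*))$. Hence $u_i^{k+1}\le\|y-\gamma_k\beta_i^k\|$, where

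$$
y=\theta_i^k-\theta^*-\gamma_k\big(\nabla h(\theta_i^k)-\nabla h(\theta^*)\big)
$$

is $\mathcal F_k$-measurable. By Assumption 5, $\|y\|^2\le(1-2\kappa\gamma_k+R_\theta^2\gamma_k^2)(u_i^k)^2$. Square integrability follows by induction on $k$. The inequality follows because $\mathbb E[\|y-\gamma_k\beta_i^k\|^2\mid\mathcal F_k]\le\|y\|^2+\nu_\theta^2\gamma_k^2$. ∎

### B. Averages and the Intersection of the Constraint Sets

**Assumption 6 (Interior point).** The set $X$ contains a closed ball with center $\bar x$ and radius $\delta>0$.

The graphs and the interior point enter the proof only through the next lemma. Set $c=\eta\delta^2/(2mD)^2$.

**Lemma 3.** *Let Assumptions 1, 3 and 6 hold. For each $k$ there are $z^k\in X$ and $r_k\ge0$ such that all the points $x_i^k$ and $v_i^k$ lie within distance $r_k$ of $z^k$, and*

$$
\sum_{i=1}^m\|v_i^k-x\|^2=\sum_{i=1}^m\|x_i^k-x\|^2-c\,r_k^2\qquad\text{for all }x\in\mathbb R^n. \tag{6}
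$$

*Proof.* Drop the index $k$, and define $r\ge0$ by $cr^2=\sum_{i,j}a_{ij}\|x_j-v_i\|^2$. Since $v_i$ is the mean of the $x_j$ with weights $a_{ij}$,

$$
\sum_j a_{ij}\|x_j-x\|^2=\|v_i-x\|^2+\sum_j a_{ij}\|x_j-v_i\|^2 .
$$

Summing over $i$ gives (6), because the columns of the matrix sum to one.

Put $t=r/D$. If $\{i,j\}$ is an edge, then $x_i$ and $x_j$ are both within $r\sqrt{c/\eta}=t\delta/(2m)$ of $v_i$. By connectivity, $\|x_1-x_j\|\le t\delta$ for every $j$. So $x_1+t\bar x=x_j+tb_j$ for some $b_j$ in the ball of Assumption 6. The point

$$
z:=\frac{x_1+t\bar x}{1+t}=\frac{x_j+tb_j}{1+t}
$$

therefore lies in every $X_j$. As $z,b_j\in X$, we get $\|x_j-z\|=t\|z-b_j\|\le tD=r$. The same bound holds for the $v_i$, which are convex combinations of the $x_j$. ∎

## V. Almost Sure Convergence

**Assumption 7 (Stepsizes).**

$$
\sum_k\gamma_k=\infty,\qquad\sum_k\gamma_k^2<\infty,\qquad\sum_k\alpha_k=\infty,\qquad\sum_k\frac{\alpha_k^2}{\gamma_k}<\infty .
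$$

In place of the last condition, [1] requires $\sum_k\alpha_k^{2-\tau}<\infty$ and $\alpha_k^\tau/\gamma_k\to0$ for some $\tau\in(0,2)$. This implies ours, since $\alpha_k^2/\gamma_k=\alpha_k^{2-\tau}\cdot\alpha_k^\tau/\gamma_k$. Assumption 7 also gives $\sum_k\alpha_k^2<\infty$, because $\{\gamma_k\}$ is bounded.

**Example for the stepsizes:** The choice

$$
\alpha_k=(k+2)^{-1},\qquad\gamma_k=(k+2)^{-2/3} \tag{7}
$$

satisfies both sets of conditions, with $\tau=3/4$.

We use one result from probability, **Doob's convergence theorem** [14, Ch. 11]: *a supermartingale $\{M_k\}$ with $\sup_k\mathbb E|M_k|<\infty$ converges almost surely to a finite limit.* In particular, it applies to nonnegative supermartingales and to martingales bounded in $L^2$.

**Proposition 1 (Almost sure convergence of $\{\theta_i^k\}$).** *Let the hypotheses of Lemma 2 hold, with $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$. Then, almost surely, $\sum_k\gamma_k(u_i^k)^2<\infty$ and $\theta_i^k\to\theta^*$ for every $i$.*

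*Proof.* Since $\gamma_k\to0$, Lemma 2 shows that

$$
(u_i^k)^2+\kappa\sum_{\ell<k}\gamma_\ell(u_i^\ell)^2+\nu_\theta^2\sum_{\ell\ge k}\gamma_\ell^2
$$

is a nonnegative supermartingale from some deterministic index on. It therefore converges almost surely. Its middle term is then bounded and nondecreasing, so it converges, and its last term tends to zero. Hence $(u_i^k)^2$ converges too. The limit is zero, because $\sum_k\gamma_k(u_i^k)^2<\infty$ and $\sum_k\gamma_k=\infty$. ∎

We now prove the main theorem, [1, Proposition 2].

**Proposition 2 (Almost sure convergence of $\{x_i^k\}$).** *Let Assumptions 1–7 hold. There is a random vector $z^*\in X^*$ such that, almost surely, $x_i^k\to z^*$ for every $i\in\mathcal N$.*

*Proof.* *Step 1: almost surely, $\sum_k e_i^k(x)$ converges for all $i$ and all $x$ simultaneously.* Consider the three terms of (5).

- The first is nonnegative, and its sum over $k$ has finite expectation.
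- The second is summable by Proposition 1, since $2\alpha_ku_i^k\le\alpha_k^2/\gamma_k+\gamma_k(u_i^k)^2$.
- For the third, take the series $\sum_k\alpha_k(w_i^k)^Tv_i^k$ and the $n$ coordinates of $\sum_k\alpha_kw_i^k$. Their terms are martingale differences with second moments $O(\alpha_k^2)$, because $v_i^k$ is $\mathcal F_k$-measurable and lies in $\bar X$. Their partial sums are thus bounded in $L^2$ and converge almost surely. These $n+1$ series do not depend on $x$, and for each $x$ the series of third terms is a linear combination of them.

Fix a sample path on which Step 1 and Proposition 1 hold. The rest of the proof is deterministic.

*Step 2: descent.* With $z^k$ and $r_k$ from Lemma 3, let

$$
V_k(x)=\sum_{i=1}^m\|x_i^k-x\|^2,\qquad\Delta_k=\big(f(z^k,\theta^*)-f^*\big)+r_k .
$$

Both summands of $\Delta_k$ are nonnegative. Let $x\in X^*$, and let $k$ be large enough that $u_i^k\le\rho$ for all $i$. Sum Lemma 1 over $i$ with $z=z^k$, and apply Lemma 3:

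$$
V_{k+1}(x)+2\alpha_k\Delta_k\le V_k(x)+\Big[2(mS+1)\alpha_kr_k-cr_k^2\Big]+\sum_ie_i^k(x).
$$

Completing the square bounds the bracket by $(mS+1)^2\alpha_k^2/c$. Hence

$$
V_{k+1}(x)+2\alpha_k\Delta_k\le V_k(x)+\varepsilon_k,\qquad
\varepsilon_k:=\frac{(mS+1)^2}{c}\,\alpha_k^2+\sum_ie_i^k(x). \tag{8}
$$

The series $\sum_k\varepsilon_k$ converges by Step 1, so its tails tend to zero. The sequence $V_k(x)+\sum_{\ell\ge k}\varepsilon_\ell$ is therefore bounded below. By (8), it eventually drops by at least $2\alpha_k\Delta_k$ at step $k$. Consequently,

$$
V_k(x)\text{ converges for every }x\in X^*,\qquad\sum_k\alpha_k\Delta_k<\infty . \tag{9}
$$

*Step 3: the limit.* Since $\sum_k\alpha_k=\infty$ and $X$ is compact, there is a subsequence along which $\Delta_k\to0$ and $z^k$ tends to some $z^*\in X$. By continuity $f(z^*,\theta^*)=f^*$, so $z^*\in X^*$. Along the same subsequence,

$$
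V_k(z^*)\le m\big(r_k+\|z^k-z^*\|\big)^2\to0 .
$$

By (9) the whole sequence $V_k(z^*)$ converges, so its limit is zero. Finally, $z^*$ is measurable, being the almost sure limit of $x_1^k$. ∎

**Special cases:** Taking $w_i^k=0$ and $\beta_i^k=0$ gives the deterministic result of [1]. Taking $\Theta=\{\theta^*\}$ gives its result for correctly specified problems.

**Why the gradients must be controlled outside $X_i$:** This example plays no part in the proof. Let $m=2$, $X_1=[-2,1]$ and $X_2=[-1,2]$, with weights $a_{11}=a_{22}=1/8$ and $a_{12}=a_{21}=7/8$. Use exact gradients, the stepsizes (7), and $h(\theta)=\theta^2/2$ on $\Theta=\mathbb R$. Set

$$
f_i(x,0)=0,\qquad f_i(x,\theta)=\frac{4\operatorname{dist}(x,X_i)^2}{|\theta|}\quad(\theta\ne0).
$$

Each $f_i(\cdot,\theta)$ is convex and continuously differentiable, and its gradient vanishes on $X_i$. All the hypotheses of [1] thus hold as printed.

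Start from $\theta_i^0=1/2$ and $(x_1^0,x_2^0)=(-2,2)$. By induction $0<\theta_i^k\le\alpha_k$, since $0<(1-\gamma_k)\alpha_k\le(1-\alpha_k)\alpha_k\le\alpha_{k+1}$. If $(x_1^k,x_2^k)=(-2,2)$, then $(v_1^k,v_2^k)=(3/2,-3/2)$. The gradient steps move the first point left and the second right by $4\alpha_k/\theta_i^k\ge4$, and the projections return $(-2,2)$. The agents never agree, so Assumption 4(b) cannot simply be omitted.

**Rate of convergence:** Relation (9) gives $\min_{\ell\le k}\Delta_\ell=O\big(1/\sum_{\ell\le k}\alpha_\ell\big)$ almost surely, with a constant that depends on the path. We claim no rate for the last iterate.

## VI. Concluding Remarks

The theorem of [1] rests on two estimates. First, treating all agents as if they stood at one feasible point costs $O(\alpha_kr_k)$, while averaging gains $cr_k^2$, so the net cost is $O(\alpha_k^2)$. Second, using the wrong parameter costs $O(\alpha_ku_i^k)$, which the learning recursion makes summable. Together with the convergence of the noise series, they reduce the algorithm to inequality (8), the usual inequality of a centralized subgradient method.
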